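# On comparing strongly correlated time series: the distance between two factor copulas depends on arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marti, Nielsen, Donnat and Andler proposed clustering multivariate financial time series through distances between their copulas. They observed that the divergences of information geometry become very large when correlations are strong. We ask how much of this growth remains when the margins are unknown. For two Gaussian factor models with idiosyncratic noise of size $\delta$, we minimize the Bhattacharyya distance over all margins and study its growth on the scale $\log(1/\delta)$. The answer depends on the arithmetic of the factor loadings. With four series and two factors, the loadings reduce to one cross-ratio. The growth exponent vanishes in the limit of nearby cross-ratios exactly at the transcendental numbers, and at a rational of height $H$ it jumps by an amount of order $1/\log H$. For any number of factors, we characterize the loadings that are close in this sense. We then allow an arbitrary one-to-one recoding of each series, and show that two models have exponent zero if and only if a field isomorphism maps the loadings of one to those of the other.

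**Keywords:** Gaussian copula; factor model; unknown margins; Bhattacharyya distance; rank test; inter-dependence; additive combinatorics

## 1 Distances between copulas for clustering term structures

A credit default swap is quoted at several maturities, and their returns move almost together. It is natural to describe them by a few common factors, such as a level and a slope, plus a small residual. Marti et al. [12, 11] cluster such multivariate series by comparing their copulas. Their study of the Fisher–Rao distance and related divergences brings out two difficulties:

(i) a divergence between joint distributions need not split into a copula term and marginal terms, so its value on a pair of copulas rests on the convention that both receive the same margins;

(ii) under strong correlation, these divergences put similar-looking copulas very far apart.

The convention in (i) can be removed by minimizing the divergence over the margins of both distributions. If the divergence did split, this minimum would be its copula term. We ask how much of (ii) survives the minimization.

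Consider four series driven by two independent standard Gaussian factors,
$$(U,\ V,\ U+V,\ U+aV)+\delta\,\xi ,\tag{1}$$
where $\xi$ is standard Gaussian noise. The number $a$ is the cross-ratio of the four loading directions. For any $a'\neq a$, the Bhattacharyya distance between the two Gaussian laws is $\log(1/\delta)+O(1)$. After minimization over the margins, the coefficient of $\log(1/\delta)$ remains positive. As $a'\to\pi$, the coefficient for $a=\pi$ tends to zero. As $a'\to 22/7$ with $a'\ne 22/7$, the coefficient for $a=22/7$ stays bounded away from zero.

Section 2 establishes this phenomenon for any number of factors. Section 3 treats the dependence that remains when the order of the values of each series is also discarded.

## 2 On the separation of factor copulas with unknown margins

We show that two factor copulas are separated by the integer polynomials whose signs differ at their loadings. A simple polynomial forces a large distance. When nearby loadings are distinguished only by complicated polynomials, suitable margins bring the two copulas close together.

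The infinitesimal comparison of Gaussian copulas with unknown margins is well understood. Klaassen and Wellner [8] proved that normal margins are least favourable for estimating a bivariate correlation. Hoff, Niu and Wellner [6] and Segers, van den Akker and Werker [14] treated higher dimensions. Their information bounds are rational functions of the correlation matrix and its derivatives. Borga et al. [1] proved a large deviation principle for ranks, with a rate function that minimizes relative entropy over the margins. We know of no earlier study of the minimized distance under strong correlation.

The closest precedent for our answer comes from communication theory. Etkin and Ordentlich [5] used additive combinatorics to show that the degrees of freedom of an interference channel are discontinuous at rational gains. The constructions of Section 2.4 borrow from real interference alignment [13], from its version with self-similar inputs [17], and from the polynomial progressions of Konyagin and Łaba [9]. Section 2.3 uses the sum-product principle that multipliers which almost preserve a set form an approximate ring [7, 2, 3]. We apply this principle in the ring $\mathbb R\times\mathbb R$, to the graph of the unknown change of margins.

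**Notations**

- $d$ is the number of series, $k$ the number of factors and $T$ the number of observations.
- $BC(Q,Q')=\int\sqrt{dQ\,dQ'}$, and $B=-\log BC$ is the Bhattacharyya distance.
- $f_\#Q$ is the image of $Q$ under $f$.
- Polynomials have integer coefficients, and signs take values in $\{-1,0,1\}$.
- The *size* of a polynomial is the least number of leaves in a formula that builds it from $1$ and the variables with $+,-,\times$. An integer $q\ge1$ has size $O(\log 2q)$.
- In statements, $c$ and $C$ are positive constants depending only on $d$.

### 2.1 Margin-free distances

**Distance between copulas.** For laws $P,P'$ on $\mathbb R^d$ with continuous margins, let
$$B_{\rm cop}(P,P')=\inf B(Q,Q'),$$
where $Q$ and $Q'$ range over the laws with continuous margins that have the copulas of $P$ and $P'$ respectively.

**Distance up to recoding.** Let
$$B_{\rm rec}(P,P')=\inf B(P,\varphi_\#P'),$$
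where $\varphi=(\varphi_1,\dots,\varphi_d)$ acts coordinatewise and each $\varphi_i$ is a Borel bijection of $\mathbb R$. This quantity is the subject of Section 3. We define it here because the same proofs cover both distances.

The first distance measures how fast two copulas can be told apart. The following is an application of Sanov's theorem in the manner of [1].

*Proposition 1.* Let $e_T$ be the minimax error probability for deciding between the copulas of $P$ and $P'$, from $T$ independent observations with unknown continuous margins. Then all limit points of $-T^{-1}\log e_T$ lie in $[B_{\rm cop},2B_{\rm cop}]$. Rank tests achieve every exponent below $B_{\rm cop}$.

*Proof.* Le Cam's bound $e_T\ge\frac14BC(Q,Q')^{2T}$ gives the upper estimate.

Write $\Pi,\Pi'$ for the two copulas and fix $0\le b<B_{\rm cop}$. The sets $\mathcal K=\{\mu:KL(\mu\|\Pi)\le b\}$ and $\mathcal K'=\{\mu:KL(\mu\|\Pi')\le b\}$ are weakly compact, and their members have continuous margins. Let $r(\mu)$ be the image of $\mu$ under its own marginal distribution functions. The map $r$ is weakly continuous at each law with continuous margins, and sends that law to its copula.

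We claim that $r(\mathcal K)$ and $r(\mathcal K')$ are disjoint. Otherwise, some $\mu\in\mathcal K$ and $\mu'\in\mathcal K'$ are the laws of $q(W)$ and $q'(W)$, where $W$ follows their common copula and $q_i,q_i'$ are their marginal quantile functions. Put $t_i=(q_i+q_i')/2$. Both $q_i$ and $q_i'$ are increasing 2-Lipschitz functions of $t_i$. These functions extend by interpolation to continuous distribution functions $F_i,F_i'$.

Let $Q$ have copula $\Pi$ and margins $F_i$, let $Q'$ have copula $\Pi'$ and margins $F_i'$, and let $\nu$ be the law of $t(W)$. The quantile functions of the $F_i$ send $\Pi$ to $Q$. They send $\mu$ to $\nu$, since the margins of $\mu$ have no atoms. Hence $KL(\nu\|Q)\le b$, and likewise $KL(\nu\|Q')\le b$. Jensen's inequality gives $B(Q,Q')\le b$, a contradiction.

The empirical copula is a function of the ranks. Choose the hypothesis whose set, $r(\mathcal K)$ or $r(\mathcal K')$, is nearer to it in a metric for weak convergence. An error under $\Pi$ forces the empirical measure of the underlying sample from $\Pi$ out of an open neighbourhood of $\mathcal K$. By Sanov's theorem [4], this has probability at most $e^{-Tb+o(T)}$. The same holds under $\Pi'$. ∎

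### 2.2 Strongly correlated series: the factor model

Fix $k\ge2$ and $d\ge k+2$. Define linear forms on $\mathbb R^k$ by
$$\ell_i^a(u)=u_i\quad(i\le k),\qquad \ell_i^a(u)=\sum_{j=1}^ka_{ij}u_j\quad(i>k),$$
with $a_{k+1,j}=1$ and $a_{i1}=1$. The other $m=(d-k-1)(k-1)$ coefficients are non-zero real numbers, and they form the parameter $a$. Any loading matrix whose $k\times k$ minors are non-zero takes this form after a linear change of factors and a rescaling of the series by non-zero constants.

Let $P_{a,\delta}$ be the law of
$$X_i=\ell_i^a(U)+\delta\xi_i,\qquad 1\le i\le d,$$
where $U\in\mathbb R^k$ and $\xi\in\mathbb R^d$ are independent standard Gaussian vectors. Model (1) is the case $k=2$, $d=4$.

**Growth exponents.** For $*\in\{{\rm cop},{\rm rec}\}$, let $\underline\theta_*(a,a')$ and $\overline\theta_*(a,a')$ be the lower and upper limits of
$$\frac{B_*(P_{a,\delta},P_{a',\delta})}{\log(1/\delta)}\qquad\text{as }\delta\to0 .$$

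**Example 1 (no change of margins).** The covariance matrices $\Sigma,\Sigma'$ have determinants of order $\delta^{2(d-k)}$. The determinant of their average has order $\delta^{2(d-k-r)}$, where $r$ is the rank of the matrix $a-a'$. Hence
$$B(P_{a,\delta},P_{a',\delta})=\tfrac12\log\frac{\det\frac{\Sigma+\Sigma'}2}{\sqrt{\det\Sigma\det\Sigma'}}=r\log(1/\delta)+O(1).$$
In particular, all the exponents are at most $k-1$.

**Theorem 1.**

(a) If a polynomial of size $s$ has different signs at $a$ and $a'$, then $\underline\theta_{\rm cop}(a,a')\ge c/s$. In particular, $\underline\theta_{\rm cop}(a,a')>0$ whenever $a\ne a'$.

(b) A sequence of parameters satisfies $\overline\theta_{\rm cop}(a,a^{(n)})\to0$ if and only if, for every polynomial $p$,
$$\operatorname{sign}p(a^{(n)})=\operatorname{sign}p(a)\quad\text{for all large }n .$$
The same equivalence holds for $\underline\theta_{\rm cop}$.

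(c) The function $\overline\theta_{\rm cop}(a,\cdot)$ is continuous at $a$ if and only if the $m$ entries of $a$ are algebraically independent over $\mathbb Q$.

For model (1), the size of the discontinuity behaves like Thomae's function. The height of a fraction $r/q$ in lowest terms is $\max(|r|,|q|)$.

**Theorem 2.** In model (1), put
$$\underline J(a)=\liminf_{a'\to a,\ a'\ne a}\underline\theta_{\rm cop}(a,a'),\qquad \overline J(a)=\limsup_{a'\to a,\ a'\ne a}\overline\theta_{\rm cop}(a,a').$$
If $a$ is transcendental, then $\overline J(a)=0$. If $a$ is algebraic, then $\underline J(a)>0$. If $a$ is rational of height $H$, then
$$\frac{c}{\log 2H}\le\underline J(a)\le\overline J(a)\le\frac{C}{\log 2H}.$$

By Proposition 1, the best error exponent of a test between two factor copulas obeys the same statements, once it is divided by $\log(1/\delta)$.

### 2.3 Separability conditions for factor copulas

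*Proposition 2.* Let $p$ be a polynomial of size $s$. If $\operatorname{sign}p(a)\ne\operatorname{sign}p(a')$, then $\underline\theta_{\rm cop}(a,a')\ge c/s$. If exactly one of $p(a),p(a')$ is zero, then also $\underline\theta_{\rm rec}(a,a')\ge c/s$.

We use two published results.

**Plünnecke–Ruzsa inequality [16, Section 6.5].** If finite non-empty subsets of an abelian group satisfy $|Y+Z|\le M|Z|$, then $|rY-r'Y|\le M^{r+r'}|Z|$. Here $rY$ is the $r$-fold sumset.

**Paths of length three [15; 16, Section 6.4].** There is an absolute constant $C_0$ with the following property. Let a bipartite graph have two parts of size $n$ and at least $n^2/M$ edges, where $M\ge2$. Then the parts have subsets of size at least $n/M^{C_0}$ such that each vertex of one subset is joined to each vertex of the other by at least $n^2/M^{C_0}$ paths of length three.

For a bounded set $Y\subset\mathbb R^2$, let $\langle Y\rangle$ be the number of half-open unit lattice squares that meet $Y$. Rounding to $\mathbb Z^2$ shows that the Plünnecke–Ruzsa inequality holds for $\langle\cdot\rangle$, up to a factor depending only on $r,r'$.

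*Proof of Proposition 2.* Fix $\varepsilon>0$ and put
$$N=1/\delta,\qquad L=\log N,\qquad K=N^\varepsilon .$$
Suppose that the relevant lower exponent is less than $\varepsilon$. Then, along a sequence $\delta\to0$, we have laws $Q,Q'$ and coordinatewise maps $f,f'$ with
$$BC(Q,Q')\ge1/K,\qquad f_\#Q=P_{a,\delta},\qquad f'_\#Q'=P_{a',\delta}.$$
In the copula case, $f_i$ and $f_i'$ are non-decreasing maps into $[-\infty,\infty]$, each a distribution function followed by a Gaussian quantile function. In the recoding case they are Borel bijections. We shall prove $\varepsilon\ge c/s$.

Write $X\lesssim Y$ if $X\le K^CY$ for all small $\delta$, with $C$ depending only on $d$. Powers of $L$, and constants depending on $a,a',p$, are $\lesssim1$. We give $\mathbb R^2$ the coordinatewise product and put $\alpha_{ij}=(a_{ij},a'_{ij})$.

**Step 1: from distributions to finite sets.** We construct $S_1,\dots,S_d\subset\mathbb Z^2$ and $\Gamma\subset S_1\times\dots\times S_k$ with these properties:

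- (S1) $|S_i|\lesssim N$ and $|\Gamma|\gtrsim N^k$.
- (S2) For $z\in\Gamma$ and $i>k$, the point $\sum_j\alpha_{ij}z_j$ is within distance $K$ of $S_i$.
- (S3) Each horizontal or vertical line contains $\lesssim1$ points of $S_i$.
- (S4) In the copula case, any difference $(x,x')$ of two points of $S_i$ satisfies $xx'\ge0$.

On the $i$th axis, give a point $t$ the label $(\lfloor Nf_i(t)\rfloor,\lfloor Nf'_i(t)\rfloor)$ when both values are finite. Let $I_i(z)$ be the set of points with label $z$, and define
$$w_i(z)=N\operatorname{Leb}f_i(I_i(z)),\qquad w'_i(z)=N\operatorname{Leb}f'_i(I_i(z)),\qquad g_i=\sqrt{w_iw'_i}.$$
The images under $f_i$ of distinct sets $I_i(z)$ overlap only in null sets, and the same holds for $f_i'$. Therefore
$$\sum_{n'}w_i(n,n')\le1,\qquad \sum_nw'_i(n,n')\le1 .\tag{2}$$
Thus $g_i\le1$. By Cauchy–Schwarz, the sum of $g_i$ over the box $[-2LN,2LN]^2$ is at most $5LN$.

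Call $x\in\mathbb R^d$ *typical for $a$* if, for all $i$,
$$|x_i|\le L\quad\text{and}\quad|x_i-\ell^a_i(x_1,\dots,x_k)|\le L\delta .$$
Under $P_{a,\delta}$ this fails with probability $e^{-\Omega(L^2)}$. Let $G$ be the set of $t\in\mathbb R^d$ such that $f(t)$ is typical for $a$ and $f'(t)$ is typical for $a'$. By Cauchy–Schwarz, the complement of $G$ contributes $e^{-\Omega(L^2)}$ to $BC(Q,Q')$.

Let $\mathcal G$ be the set of label tuples $(z_1,\dots,z_d)$ of points of $G$. Their entries lie in the box above, and
$$z_i=\sum_j\alpha_{ij}z_j+O(L)\qquad(i>k).\tag{3}$$
The density of $P_{a,\delta}$ is at most $\delta^{k-d}$, so $Q(\prod_iI_i(z_i))\le\delta^k\prod_iw_i(z_i)$. The same bound holds for $Q'$ and $w_i'$. Applying Cauchy–Schwarz on each product cell gives
$$\frac1{2K}\le\delta^k\sum_{z\in\mathcal G}\prod_{i=1}^dg_i(z_i).\tag{4}$$

By (3), any $k$ of the entries $z_1,\dots,z_{k+1}$ determine a tuple of $\mathcal G$ up to $O(L^{2d})$ possibilities. Given $i$, sum over $k$ of these entries other than $z_i$. This shows that the tuples with $g_i(z_i)\le K^{-2}$ contribute $O(L^{2d+k}K^{-2})=o(1/K)$ to (4).

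Let $S_i$ be the set of points of the box where $g_i>K^{-2}$. Then $|S_i|\le5LNK^2$, and at least $N^k/(4K)$ tuples of $\mathcal G$ lie in $\prod_iS_i$. Let $\Gamma$ be their projection on the first $k$ entries. Properties (S1) and (S2) follow from (3). On $S_i$ both $w_i$ and $w_i'$ exceed $K^{-4}$, so (2) gives (S3). Monotonicity gives (S4).

**Step 2: a set almost preserved by every loading.** For bounded $Y,Z\subset\mathbb R^2$, write $Y\approx Z$ if
$$\langle Y\rangle\gtrsim N,\qquad\langle Z\rangle\gtrsim N,\qquad\langle Y+Z\rangle\lesssim N .$$
This relation is symmetric. It is preserved when both sets are multiplied by some $\alpha_{ij}$, because $a_{ij}a'_{ij}\ne0$. It is also transitive: if $Y\approx Z\approx W$, apply the Plünnecke–Ruzsa inequality to $Y\cup W$ and $Z$. We use these rules a bounded number of times.

*Claim.* Let $2\le j\le k$, and let $A\subset S_1$ contain the first entries of $\gtrsim N^k$ tuples of $\Gamma$. Then some $A_j\subset A$ satisfies $A_j\approx\alpha_{ij}A_j$ for all $i>k$.

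To prove the claim, fix the entries other than the first and the $j$th, choosing their most frequent values. This leaves a bipartite graph between $A$ and $S_j$ with $\gtrsim N^2$ edges. By (S2), for each $i>k$, the values $u+\alpha_{ij}v$ along its edges $(u,v)$ lie in $\lesssim N$ unit squares.

Pad the smaller part with isolated vertices and apply the result on paths. We obtain $A_j\subset A$ and $V\subset S_j$, both of size $\gtrsim N$. Any $u\in A_j$ and $v\in V$ are joined by $\gtrsim N^2$ paths $u,v_1,u_1,v$. For each such path,
$$u+\alpha_{ij}v=(u+\alpha_{ij}v_1)-(u_1+\alpha_{ij}v_1)+(u_1+\alpha_{ij}v).$$
Given $u$ and $v$, the squares containing the three terms determine the path up to $O(1)$ possibilities. Hence each square meeting $A_j+\alpha_{ij}V$ accounts for $\gtrsim N^2$ triples of squares. There are $\lesssim N^3$ triples in all, and each serves $O(1)$ squares. It follows that $A_j\approx\alpha_{ij}V$.

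The row $i=k+1$ gives $A_j\approx V$. Thus $\alpha_{ij}A_j\approx\alpha_{ij}V\approx A_j$, which proves the claim.

Now let $S$ consist of the points of $S_1$ that begin at least $|\Gamma|/(2|S_1|)\gtrsim N^{k-1}$ tuples. These points begin at least half of the tuples of $\Gamma$. The claim, applied to $S$ with $j=2$, gives $A\subset S$ with $A\approx A$. Since $|A|\gtrsim N$ and $A\subset S$, the claim applies again to $A$, for every $j$. Each resulting $A_j\subset A$ satisfies $A_j\approx A$. Therefore
$$\alpha_{ij}A\approx\alpha_{ij}A_j\approx A_j\approx A\qquad\text{for all }i>k\text{ and all }j\ge2 .\tag{5}$$

**Step 3: from the loadings to the polynomial.** Put $E=A-A+[-1,1]^2$. Let $\operatorname{cov}(Z)$ be the least number of translates of $E$ needed to cover $Z$.

By (5) and the Plünnecke–Ruzsa inequality, the set $Y=A\cup\bigcup_{i,j}\alpha_{ij}A$ satisfies $\langle3Y-2Y\rangle\lesssim N$. So $\langle E\rangle\lesssim N$. Also $\langle Z+A\rangle\lesssim N$ when $Z$ is $A+A-A-A$ or $\alpha_{ij}(A-A)$.

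We now use Ruzsa's covering argument. Choose a maximal family of points $z\in Z$ for which the sets $z+A+[-\frac12,\frac12]^2$ are disjoint. Comparing areas shows that the family has $\lesssim1$ members. By maximality, the translates $z+E$ cover $Z$. Hence there is a number $1\le M\lesssim1$ with
$$\operatorname{cov}(E+E)\le M,\qquad\operatorname{cov}(\alpha_{ij}E)\le M .$$

Since $E=-E$, all $x,y\in\mathbb R^2$ satisfy
$$\operatorname{cov}(xyE)\le\operatorname{cov}(xE)\operatorname{cov}(yE),\qquad\operatorname{cov}((x\pm y)E)\le M\operatorname{cov}(xE)\operatorname{cov}(yE).$$
Put $\beta=p(\alpha)=(p(a),p(a'))$. Induction on a formula for $p$ gives $\operatorname{cov}(\beta E)\le M^{2s-1}$. The set $A$ lies in a translate of $E$, so
$$\langle A+\beta A\rangle\lesssim M^{2s}N .\tag{6}$$

**Step 4: the polynomial expands the set.** Write $\beta=(b,b')$ and fix $(u,v)\in A^2$. We count the pairs $(\tilde u,\tilde v)\in A^2$ such that $\tilde u+\beta\tilde v$ lies in the same unit square as $u+\beta v$. With $(x,x')=u-\tilde u$ and $(y,y')=v-\tilde v$, we have
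$$|x+by|\le1,\qquad|x'+b'y'|\le1 .$$

Suppose that $b=0\ne b'$. The first inequality and (S3) leave $\lesssim1$ choices for $\tilde u$. The second inequality and (S3) then leave $\lesssim1$ choices for $\tilde v$. The case $b'=0\ne b$ is symmetric.

Suppose that $bb'<0$ and that we are in the copula case. If both $|by|>1$ and $|b'y'|>1$, then $xx'$ has the sign of $bb'yy'$. By (S4) applied to $(y,y')$, this sign is negative, which contradicts (S4) for $(x,x')$. So $y$ or $y'$ is $O(1)$. By (S3) there are $\lesssim1$ choices for $\tilde v$, and then $O(1)$ choices for $\tilde u$.

In every case, $\langle A+\beta A\rangle\gtrsim|A|^2\gtrsim N^2$. Comparison with (6) gives $N\le K^{Cs}$, that is, $\varepsilon\ge1/(Cs)$. ∎

### 2.4 Margins that bring two factor copulas together

We first convert a finite correspondence between the two linear systems into a change of margins.

*Proposition 3.* Let $D\subset D^+\subset[-1,1]$ be finite sets with $|D|\ge2$. Let $\sigma:D^+\to[-1,1]$ and $\lambda>0$. Assume that distinct points of $D^+$ are at least $5\lambda$ apart, and that so are their images. Assume also that, for all $u\in D^k$ and all $i$,
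$$\ell_i^a(u)\in D^+,\qquad\sigma(\ell_i^a(u))=\ell_i^{a'}(\sigma u_1,\dots,\sigma u_k).\tag{7}$$
Then
$$\overline\theta_{\rm rec}(a,a')\le k\Big(1-\frac{\log|D|}{\log(1/\lambda)}\Big).$$
If $\sigma$ is increasing, the same bound holds for $\overline\theta_{\rm cop}(a,a')$.

*Proof.* We have $\lambda\le2/5$. Let $h$ be the largest integer with $\lambda^h\ge2\delta$. To a word $u_0\cdots u_{h-1}$ over $D^+$, associate the two values
$$x=\sum_j\lambda^ju_j,\qquad x^*=\sum_j\lambda^j\sigma(u_j).$$
If two words first differ at position $j$, their later digits contribute at most $\frac{10}3\lambda^{j+1}$ to the difference of either value. The values $x$ are therefore $2\delta$-separated and ordered by the first differing digit. The same holds for the values $x^*$ and the digits $\sigma(u_j)$.

For every word, let $\varphi$ translate the closed interval of length $\delta$ centred at $x^*$ onto the one centred at $x$. The complements of these two families of intervals consist of equally many open intervals. Match them in order by increasing affine maps. Then $\varphi$ is a Borel bijection, and it is an increasing homeomorphism if $\sigma$ is increasing. We apply $\varphi$ in every coordinate.

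Choose $k$ words over $D$, with value vectors $x,x^*\in[-2,2]^k$. By (7), $\ell_i^a(x)$ and $\ell_i^{a'}(x^*)$ are the two values of a single word over $D^+$. Thus $\varphi$ translates the cube of side $\delta$ centred at $\ell^{a'}(x^*)$ onto the cube centred at $\ell^a(x)$.

On these cubes, the respective Gaussian densities are at least a constant times $\delta^{k-d}$. To see this, integrate over the factor values within distance $\delta$ of $x^*$, or of $x$. The $|D|^{kh}$ choices of words give disjoint cubes, so
$$BC(P_{a,\delta},\varphi_\#P_{a',\delta})\ge c'\,|D|^{kh}\delta^k,$$
with $c'>0$ independent of $\delta$. Finally, $h=\log(1/\delta)/\log(1/\lambda)+O(1)$. ∎

**Polynomial digits.** Let $\mathcal P_n$ be the set of polynomials in the $m$ parameters with degree at most $n$ and coefficients at most $k^n$ in absolute value. Put
$$E_n(a)=\{p(a):p\in\mathcal P_n\},\qquad\gamma_n(a)=k\Big(1-\frac{\log|E_n(a)|}{\log|E_{n+2}(a)|}\Big).$$
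We say that $a$ and $a'$ *agree to level $n$* if the same members of $\mathcal P_n$ vanish at both.

*Proposition 4.* If $a$ and $a'$ agree to level $n+3$, then $\overline\theta_{\rm rec}(a,a')\le\gamma_n(a)$. For every $\varepsilon>0$ there is $\eta=\eta(a,n,\varepsilon)>0$ such that, if in addition $|a-a'|<\eta$, then $\overline\theta_{\rm cop}(a,a')\le\gamma_n(a)+\varepsilon$.

*Proof.* Write $E_j=E_j(a)$. Differences of members of $\mathcal P_j$ lie in $\mathcal P_{j+1}$. Hence $\tau(p(a))=p(a')$ defines a bijection from $E_{n+2}$ to $E_{n+2}(a')$. It respects differences of elements of $E_{n+1}$. For $u\in E_n^k$, we have $\ell_i^a(u)\in E_{n+1}$ and $\tau(\ell_i^a(u))=\ell_i^{a'}(\tau u)$.

These digits may be very unevenly spaced. We repair this by taking generic combinations of many copies. Let $g$ be the least and $R$ the largest absolute value of a non-zero element of $E_{n+2}\cup E_{n+2}(a')$. For an integer $r\ge1$, put
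$$\zeta=\frac g{5|E_{n+2}|^r},$$
and draw $t$ uniformly from $[0,1]^r$. For each non-zero $e\in E_{n+2}^r$, each of the events $|t\cdot e|<\zeta$ and $|t\cdot\tau e|<\zeta$ has probability at most $2\zeta/g$. A union bound provides a $t$ for which none of these events occurs.

With $\kappa=1/(2rR)$, define
$$D=\{\kappa\,t\cdot u:u\in E_n^r\},\qquad D^+=\{\kappa\,t\cdot u:u\in E_{n+1}^r\},\qquad\sigma(\kappa\,t\cdot u)=\kappa\,t\cdot\tau u .$$
Put $\lambda=\kappa\zeta/10$. Then $\sigma$ is well defined and injective, and (7) holds. Both $D^+$ and $\sigma(D^+)$ are $10\lambda$-separated subsets of $[-\frac12,\frac12]$. Moreover,
$$\log|D|=r\log|E_n|,\qquad\log(1/\lambda)=r\log|E_{n+2}|+\log r+O(1).$$
Proposition 3, with $r\to\infty$, gives the first assertion.

For the second, make this construction with $a'=a$. Fix $r$ so large that the bound of Proposition 3 is at most $\gamma_n(a)+\varepsilon$, and keep the resulting $t,\kappa,\lambda$. For any $a'$ that agrees with $a$ to level $n+3$, the same formula defines a map $\sigma$ satisfying (7). Only finitely many polynomials are involved. So, for $a'$ close enough to $a$, this map moves each point of $D^+$ by at most $\lambda$. It is then increasing, and its image is a $5\lambda$-separated subset of $[-1,1]$. Proposition 3 applies. ∎

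Some level always gives a small bound. Indeed,
$$\log3\le\log|E_j(a)|\le C(j+1)^{m+1},\qquad\gamma_j(a)\le k\log\frac{\log|E_{j+2}(a)|}{\log|E_j(a)|}.$$
The sum of the last expression over even $j\le n-3$ telescopes. Hence, uniformly in $a$,
$$\min_{0\le j\le n-3}\gamma_j(a)\le\frac{C\log n}n\qquad(n\ge3).\tag{8}$$

### 2.5 From the two bounds to the theorems

*Proof of Theorem 1.* Part (a) is Proposition 2. If $a\ne a'$, a rational number lies strictly between two corresponding entries, and this gives a linear polynomial with opposite signs at $a$ and $a'$.

For (b), suppose that some polynomial has different signs at $a$ and $a^{(n)}$ for infinitely many $n$. By (a), neither exponent tends to zero. Conversely, suppose that the signs eventually agree for every polynomial. Linear polynomials show that $a^{(n)}\to a$. Since each $\mathcal P_j$ is finite, $a^{(n)}$ eventually agrees with $a$ to any prescribed level. Proposition 4 and (8) give $\overline\theta_{\rm cop}(a,a^{(n)})\to0$.

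For (c), note that $\overline\theta_{\rm cop}(a,a)=0$. If the entries of $a$ are algebraically independent, each non-zero polynomial has constant sign near $a$, and (b) gives continuity. Otherwise, some non-zero polynomial vanishes at $a$. It is non-zero at points arbitrarily close to $a$, and (a) gives a discontinuity. ∎

*Proof of Theorem 2.* The transcendental case is Theorem 1(c). For algebraic $a$, apply Theorem 1(a) to the minimal polynomial, which has no other root near $a$. If $a=r/q$ has height $H$, the polynomial $qt-r$ has size $O(\log2H)$. This proves the lower bound.

For the upper bound, Example 1 lets us assume $H>8$. Let $n\ge0$ be the largest integer with $2^{n+3}<H$. If a non-zero polynomial vanishes at $r/q$, then $q$ divides its leading coefficient and $r$ divides its lowest non-zero coefficient. Thus no non-zero member of $\mathcal P_{n+3}$ vanishes at $a$, and none vanishes at nearby points.

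Nearby points therefore agree with $a$ to level $n+3$. Also $|E_j(a)|=(2^{j+1}+1)^{j+1}$ for $j\le n+2$. Proposition 4 gives
$$\overline J(a)\le\gamma_n(a)=O\big(1/(n+1)\big)=O(1/\log2H).\qquad∎$$

**Example 2 (no Hölder continuity).** Let $a$ be fixed and $a'\ne a$ be close to it. Some rational of height $O(1/|a-a'|)$ lies strictly between them. Theorem 1(a) yields
$$\underline\theta_{\rm cop}(a,a')\ge\frac c{\log(1/|a-a'|)} .$$
So even at a transcendental point, the exponent tends to zero no faster than the reciprocal of a logarithm.

## 3 Beyond copulas: toward a geometry of inter-dependence

Marti et al. [12] distinguish the structure within each asset from the way different assets move together. To isolate the latter, they suggest the linkage function of Li, Scarsini and Shaked [10], which standardizes each asset by a particular invertible transformation. The distance $B_{\rm rec}$ allows every invertible transformation, so it involves no choice of standardization. It compares what is visible to measures that are invariant under recoding, such as mutual information.

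For factor models, only the polynomial equations satisfied by the loadings then matter.

**Theorem 3.** The following are equivalent:

1. $\underline\theta_{\rm rec}(a,a')=0$;
2. $B_{\rm rec}(P_{a,\delta},P_{a',\delta})=o(\log(1/\delta))$;
3. the assignment $a_{ij}\mapsto a'_{ij}$ extends to a field isomorphism $\mathbb Q(a)\to\mathbb Q(a')$.

If these conditions fail, let $n$ be the first level to which $a$ and $a'$ do not agree. Then
$$\frac c{n^{m+1}}\le\underline\theta_{\rm rec}(a,a')\le\overline\theta_{\rm rec}(a,a')\le\frac{C\log2n}n .$$

*Proof.* Condition 3 says that the same polynomials vanish at $a$ and $a'$. In that case the parameters agree to every level, and Proposition 4 with (8) gives condition 2. Condition 2 implies condition 1.

If condition 3 fails, then $n$ is finite, and $n\ge1$ because constants cannot distinguish two points. A member of $\mathcal P_n$ has at most $(n+1)^m$ terms, each of size $O(n)$. Proposition 2 gives the lower bound, so condition 1 fails.

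For $n\ge4$, the upper bound follows from agreement to level $n-1$, Proposition 4 and (8). For $n\le3$ it follows from Example 1. ∎

**Example 3.** In model (1), the recoding exponent between $a=\pi$ and $a'=e$ is zero. So is the exponent between $\sqrt2$ and $-\sqrt2$. The exponent between $\pi$ and any non-zero rational approximation of it is positive. The classes are the Galois orbits of non-zero real algebraic numbers, together with one class containing all the transcendental numbers.

## 4 Discussion

The sensitivity to strong correlation observed in [12] survives minimization over the margins: distinct factor copulas in our family remain at a distance of order $\log(1/\delta)$. The coefficient, however, is governed by arithmetic. For copulas it reflects the signs of integer polynomials at the loadings, and after recoding it reflects their zeros.

These are statements about the limit $\delta\to0$ with fixed loadings. They do not suggest that arithmetic properties of estimated loadings can be observed at market noise levels. The margins of Section 2.4 depend on $\delta$ and oscillate on all scales between $\delta$ and $1$. The results do show that no formula continuous in distinct loadings and their coincidence limit can describe the margin-free exponent. A clustering method that needs such a formula has to restrict the margins or use a different kind of distance.

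Several points remain open. We have not shown that the lower and upper exponents coincide, and we do not know their exact value for any pair of distinct copulas in the family. The two quantitative bounds in Theorem 3 differ by a power of $n$. Theorem 2 determines the order of the jump at rational cross-ratios, but its dependence on the degree and height of a general algebraic number is unknown.
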